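# Inflection points of a position and the semimartingale property of its dynamic risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backward stochastic Volterra integral equation (BSVIE) assigns a risk process to the position $-F(B(t),B(T))$. We ask how smooth the driver must be for this process to be a semimartingale, in terms of the number $n$ of zeros of $F_{yy}(x,\cdot)$. If $n\le2$, every Lipschitz driver will do. If $n\ge3$, drivers of class $C^\beta$ suffice exactly when $\beta>2-3/(n+1)$. With jumps, no $\beta<2$ suffices, even for $n=0$.

**MSC(2020):** 60H20, 60G48, 35K58, 91G70.

## 1 Introduction

Let $B$ be a one-dimensional Brownian motion, let $g$ be Lipschitz, and let $(Y,Z)$ solve the BSVIE
$$Y(t)=F(B(t),B(T))+\int_t^Tg(Z(t,s))\,ds-\int_t^TZ(t,s)\,dB(s),\qquad t\in[0,T].\tag{1.1}$$
In the terminology of Yong [17], $Y(t)=\rho(t;\psi)$ is the dynamic risk of the position $\psi(t)=-F(B(t),B(T))$.

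Agram [1] extended these risk measures to equations with jumps and asked when $Y$ is a semimartingale. That paper treats drivers independent of $Z$ by the Itô–Ventzell formula. It leaves open the case of drivers depending on $Z$, and sets jumps aside as inessential for this question.

Some condition is needed. For $F(x,y)=xy$ one finds $Z(t,s)=B(t)$ and $Y(t)=B(t)^2+(T-t)g(B(t))$. A function of Brownian motion is a semimartingale only if it is a difference of convex functions [8], so this position requires essentially two derivatives of $g$. However, its hedge $s\mapsto Z(t,s)$ does not move, whereas a moving hedge might average out the irregularities of $g$. We therefore ask: *how does the smoothness required of the driver depend on the shape of the position?*

**Definition 1.1.** A function $F\in C^\infty(\mathbb R^2)$ belongs to $\mathcal P_n$ if the following hold:

- (Growth) $F$ and all its derivatives have polynomial growth. Locally uniformly in $x$, for large $|y|$ we have $|F_{yy}|\ge|y|^{-C}$ and $|\partial_y^jF_{yy}|\le C_j|F_{yy}|$ for all $j$.
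- (Zeros) For every $x$, the function $F_{yy}(x,\cdot)$ has at most $n$ zeros, counted with multiplicity.

Polynomials whose degree in $y$ is between $2$ and $n+2$, with nowhere vanishing leading coefficient, are examples.

**Definition 1.2.** $\mathcal G^1$ is the class of Lipschitz functions on $\mathbb R$. For $1<\beta\le2$, $\mathcal G^\beta$ consists of those $g\in\mathcal G^1$ for which $g'$ is Hölder continuous of order $\beta-1$.

Our main result, contained in Theorems 5.3 and 6.1, is that *$Y$ is a semimartingale for all $F\in\mathcal P_n$ and all $g\in\mathcal G^\beta$ if and only if*
$$n\le2\qquad\text{or}\qquad\beta>2-\frac3{n+1}.\tag{1.2}$$
Theorem 7.1 shows that jumps destroy this gain. The positive result concerns equation (1.1) only. We do not treat drivers depending on $Y$, or general forward diffusions.

Wang and Yong [16] represented Markovian BSVIEs by partial differential equations, and we start from that representation. Hernández and Possamaï [11] obtain a semimartingale decomposition when the data are differentiable in $t$; see also Lei and Pun [13]. That hypothesis excludes $F(B(t),B(T))$. Analytically, our problem is to differentiate a parabolic equation twice with respect to its data. Chassagneux *et al* [5] do this for fully nonlinear equations with twice differentiable nonlinearities, while here $g''$ need not even be a measure.

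Several tools are borrowed. Averaging a distribution along a diffusion underlies the extended Itô formula of Föllmer, Protter and Shiryaev [10]. Section 3 gives a quantitative form of the Sturm theory of Angenent [3] and Chen [7], using transformations of Darboux–Crum type [9]. Differentiation in time is used to gain regularity for rough one-dimensional equations by Andrews and Clutterbuck [2]. The covering argument of Lemma 5.1 follows the method of Cheeger, Naber and Valtorta [6].

Section 2 collects preliminaries. Section 3 describes the local shape of $Z$, and Section 4 proves local estimates that do not involve $g''$. Sections 5 and 6 prove that (1.2) is sufficient and necessary. Section 7 treats jumps.

## 2 Preliminaries on the representation equation

Let $u(t,y;x)$ be the classical solution, with $u$ and $u_y$ of polynomial growth, of
$$u_t=\tfrac12u_{yy}+g(u_y),\qquad u(0,y;x)=F(x,y).$$
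Itô's formula on $[t,T]$, with $x=B(t)$ frozen, gives
$$Y(t)=u(T-t,B(t);B(t)),\qquad Z(t,s)=u_y(T-s,B(s);B(t)).$$
We always use this continuous version of $Y$. By the comparison principle,
$$\sup_t|Y^{g_1}(t)-Y^{g_2}(t)|\le T\|g_1-g_2\|_\infty.\tag{2.1}$$

Call $g$ *smooth* if its derivatives of all positive orders exist and are bounded. Then $u$ is smooth, with derivatives of polynomial growth. All our estimates are proved for smooth $g$ with $|g'|\le\Lambda$. The positive constants $C,c,\gamma$ may change from line to line. They depend on $g$ only through $\Lambda$, unless we say otherwise.

Put
$$v=u_y,\quad\phi=v_x,\quad w=u_{xx},\quad a=g'(v),\quad\mathcal H=\partial_t-\tfrac12\partial_y^2,\quad L=\mathcal H-a\partial_y.$$
Then
$$Lv=Lu_x=Lu_t=0,\qquad Lw=S:=g''(v)\phi^2.$$
With all functions evaluated at $(T-t,B(t);B(t))$,
$$dY=(u_x+v)\,dB+\big(\tfrac12w+\phi-g(v)\big)dt.\tag{2.2}$$
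The task is to estimate $w$.

We work on $0\le t\le T+4$, with the distance $\max(|t-t'|^{1/2},|y-y'|)$. The ball of radius $r$ about $P=(t_0,y_0)$ in this strip is the *box* $Q_r(P)$. Its rescaled coordinates are $\tau=(t-t_0)/r^2$ and $\eta=(y-y_0)/r$. A *cutoff* in $Q_r(P)$ is a smooth function supported there whose $C^2$ norm in $(\tau,\eta)$ is at most $1$. It need not vanish at $t=0$.

For a large $R$, fixed in Section 3, put
$$D=[0,T]\times[-R,R],\qquad\|f\|_*=\sup_{|y|\le R}\|f(\cdot,y)\|_{L^{3/2}(0,T)}.$$
We write $L^{-1}$ and $\mathcal H^{-1}$ for the solution operators with zero initial value. The following facts are standard.

**(E1)** Let $p\ge6$ and $b\in L^p$. Suppose $\mathcal Hf-bf_y=h$ in a box of fixed size. On a smaller concentric box,
$$\|f\|_{W^{2,1}_p}+\|f_y\|_{C^{1/2}}\le C\big(\|f\|_\infty+\|h\|_p+\|f(0,\cdot)\|_{C^2}\big).$$
Here $C$ depends on $b$ through $\|b\|_p$, and the last term is needed only if the box meets $t=0$. See [12, Ch. IV, §§9–10, and Lemma II.3.3].

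**(E2)** Applied to a primitive, (E1) locally bounds $\|f\|_{C^{1/2}}+\|f_y\|_p$ by $C(\|f\|_\infty+\|f(0,\cdot)\|_{C^1})$ when $\mathcal Hf=(bf)_y$. If $f$ and a nowhere vanishing $\pi$ both solve this equation, direct computation gives
$$\mathcal H(f/\pi)=(b+\pi_y/\pi)\,(f/\pi)_y.$$
The functions $v_y$, $v_t$ and $\phi$ all solve $\mathcal Hf=(af)_y$.

**(E3)** The fundamental solution $\mathsf p_P(t,y)$ of $L$ with pole $P$ satisfies two-sided Gaussian bounds, and interior Hölder estimates in $P$, with constants depending only on $\Lambda$ and $T$ [4].

In particular, if $P'\in Q_r(P)$ and $t-t_0\ge9r^2$, then $|\mathsf p_{P'}-\mathsf p_P|\le Cr^\gamma(t-t_0)^{-(1+\gamma)/2}$. Taking $\gamma<1/3$ and integrating in time, we obtain
$$\|L^{-1}h\|_*\le C\iint|h|e^{-|y|},\tag{2.3}$$
$$\Big\|L^{-1}h-\mathsf p_P\iint h\Big\|_*\le Cr^\gamma\|h\|_1\qquad\text{if }\operatorname{supp}h\subset Q_r(P).\tag{2.4}$$
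By (E3) and (E1), the local $W^{2,1}_p$ norms of $v$ and $u_x$ grow at most polynomially, uniformly in $g$. In particular, $\phi$ is locally bounded in $C^{1/2}$. Also, $\|w-L^{-1}S\|_*\le C$ for bounded $x$.

**(E4)** If $k\in C_c^\infty(\mathbb R)$ and $\int k=0$, then the operator
$$\mathcal T_kh(z)=\sup_{0<s_1<s_2,\ \pm}\Big|\int_{s_1}^{s_2}\!\int k(\sigma)h(z\pm s\sigma)\,d\sigma\,\frac{ds}s\Big|$$
is bounded on $L^p(\mathbb R)$ for $1<p<\infty$. Indeed, it is dominated by a multiple of the sum of the maximal Hilbert transform and the Hardy–Littlewood maximal function [15].

## 3 The local shape of the hedge

Let $h_k(t,y)=e^{t\partial_y^2/2}(y^k/k!)$ be the heat polynomials. Thus $\mathcal Hh_k=0$ and $\partial_yh_k=h_{k-1}$. Fix $F\in\mathcal P_n$ and $x_0\in\mathbb R$, and let $N-1\le n$ be the number of zeros of $F_{yy}(x_0,\cdot)$.

**Lemma 3.1.** *There are $R$ and an interval $J\subset[-R,R]$ around $x_0$ such that, for $x\in J$, there exist continuous functions $c_0=v$, $c_1=v_y$, $c_2,\dots,c_N$ with the following properties.*

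1. *$|v_y|\ge c|y|^{-C}$ for $|y|\ge R-1$.*
2. *On $D$ we have $|c_k|\le C$ and $|c_N|\ge c$.*
3. *For $P\in D$ and $r\le1$, put*
$$q_P=\sum_{k=0}^Nc_k(P)h_k(\cdot-P),\qquad\omega(P,r)=\sum_{k=1}^N|c_k(P)|r^k.$$
*Then*
$$|c_k-\partial_y^kq_P|\le Cr^{1/2-k}\omega(P,r)\quad\text{on }Q_{2r}(P),\qquad0\le k\le N.\tag{3.1}$$

*Proof.* Apply the Malgrange preparation theorem [14] at each zero of $F_{yy}(x_0,\cdot)$. For $x$ near $x_0$, it gives $F_{yy}=\pi^0\Pi$, where $\pi^0$ is smooth and nowhere zero, and $\Pi$ is a polynomial in $y$ with $\partial_y^{N-1}\Pi=1$. By Definition 1.1, $|\partial_y^j\pi^0|\le C_j|\pi^0|$, and $|\pi^0|^{\pm1}$ have polynomial growth.

Start from $\xi_0=v$ and $b_0=a$. For $1\le k\le N$, let $\pi_k$ solve $\mathcal H\pi_k=(b_{k-1}\pi_k)_y$, with initial value $\pi^0$ if $k=1$ and $1$ otherwise. Set
$$\xi_k=\partial_y\xi_{k-1}/\pi_k,\qquad b_k=b_{k-1}+\partial_y\pi_k/\pi_k.$$

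We check by induction that these are well defined and that $b_k$ is uniformly bounded in $L^p$ on unit boxes, for every $p<\infty$. Assume this for $b_{k-1}$. The gradient of the heat kernel lies in $L^{6/5}$ of space-time and has Gaussian decay. So Duhamel's formula for $\pi_k$ is a contraction, on time intervals of a fixed short length, in the supremum norm weighted by $|\pi_k(0,\cdot)|$. On each such interval, the solution starting from this weight stays between half and twice the weight. The solution operator preserves positivity, as one sees by cutting off the smooth drift. Iteration gives
$$c\le\pi_k(t,y)/\pi_k(0,y)\le C.$$
By (E2), $\partial_y\pi_k/\pi_k$ is bounded in $L^p$ on unit boxes, $\log|\pi_k|$ is locally $\frac12$-Hölder with a uniform constant, and $\mathcal H\xi_k=b_k\partial_y\xi_k$. By (E1), $\xi_k$ and $\partial_y\xi_k$ have uniform polynomial bounds. This completes the induction.

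The functions $\partial_y\xi_{N-1}$ and $\pi_N$ solve the same equation with the same initial value. Hence $\xi_N=1$. Put $c_k=\pi_1\cdots\pi_k\xi_k$. Property 2 follows. Integrating $\partial_y\xi_{k-1}=\pi_k\xi_k$ for $k=N,\dots,2$ gives $|\xi_1|\ge1$ for large $|y|$, which proves property 1.

For property 3, let $\bar\xi_k=(\pi_1\cdots\pi_k)(P)\,\xi_k$ and $e_k=\bar\xi_k-\partial_y^kq_P$. On $Q_{2r}(P)$,
$$c_k=(1+O(r^{1/2}))\bar\xi_k,\qquad\partial_y\bar\xi_k=(1+O(r^{1/2}))\bar\xi_{k+1}.$$
Moreover $c_0=\bar\xi_0$, and $|\partial_y^kq_P|\le Cr^{-k}\omega$ for $k\ge1$. It therefore suffices to prove $|e_k|\le Cr^{1/2-k}\omega$.

We have $e_N=0$. If the bound holds for $k+1$, then
$$|\partial_ye_k|\le Cr^{-1/2-k}\omega,\qquad|\mathcal He_k|\le C|b_k|r^{-k-1}\omega.$$
Average $e_k$ in $y$ against a smooth probability density of width $r$. Since $\iint_{Q_{2r}}|b_k|\le Cr^{5/2}$, this average varies in time by at most $Cr^{1/2-k}\omega$. As $e_k(P)=0$, the bound for $k$ follows. ∎

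## 4 Local estimates without second derivatives of the driver

For $P\in D$, $r\le1$ and $\omega=\omega(P,r)$, define
$$V(\tau,\eta)=\frac{v-v(P)}\omega,\qquad G(z)=\frac r\omega\big(g(v(P)+\omega z)-g(v(P))\big).$$
Then $\mathcal HV=G'(V)V_\eta$ and $|G'|\le\Lambda r$. The initial time becomes $\tau_0=-t_0/r^2$.

By (3.1), $V$ is bounded on the rescaled box $Q_2$. Its initial value is bounded in $C^2$, because $v_{yy}=c_2+c_1\pi^0_y/\pi^0$ at $t=0$ (with $c_2=0$ if $N=1$). Apply (E1) to $V$, and then to $\frac12V_\eta+G(V)$. On smaller boxes this bounds $V$ in $W^{2,1}_p$ and $V_\eta$ in $C^{1/2}$. Away from $\tau_0$, it also bounds $V_\tau$ in $C^{1/2}$ and $V_{\tau\eta}$ in $L^p$.

We call $V$ *$\kappa$-regular* on a set if each point of the set satisfies
$$\text{(A)}\ \ |V_\eta|\ge\kappa,\qquad\text{or}\qquad\text{(B)}\ \ |V_\tau|\ge\kappa\ \text{ and }\ \tau\ge\tau_0+\kappa.$$
Interpolation with the Hölder bounds gives the following stability property.

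**(S)** Let $q$ be a polynomial, of bounded degree and coefficients, that is $2\kappa$-regular on a subset of $\overline Q_1$. If $\sup_{Q_2}|V-q|\le\delta(\kappa)$, then $V$ is $\kappa$-regular on that subset.

**Lemma 4.1.** *If $\chi$ is a cutoff in $Q_r(P)$ and $V$ is $\kappa$-regular on its support, then*
$$\|L^{-1}(\chi S)\|_*\le C_\kappa\,\frac{r^3}{\omega(P,r)}\operatorname*{osc}_{Q_{2r}(P)}a.$$

*Proof.* Put $\varepsilon=r\operatorname{osc}a$. We pass to rescaled variables, in which $a=G'(V)$ and $L=\mathcal H-a\partial_\eta$. We shall find $f,f_0,f_1$ supported in $Q_1$, with $f=0$ at the initial time, such that
$$\chi G''(V)\phi^2=Lf+f_0+\partial_\eta f_1,\qquad\sup_\eta\|f(\cdot,\eta)\|_2+\|f_0\|_1+\|f_1\|_4\le C\varepsilon.\tag{4.1}$$

This suffices. Indeed, $h=\mathcal H^{-1}\partial_\eta f_1$ satisfies $\|h\|_\infty+\|h_\eta\|_4\le C\varepsilon$ on $Q_2$. Take $\hat\chi$ supported in $Q_2$ and equal to $1$ on $Q_1$. Then $\partial_\eta f_1-L(\hat\chi h)$ has $L^1$ norm $O(\varepsilon)$, and its integral is $\iint a(\hat\chi h)_\eta=O(r\varepsilon)$. So $f_1$ can be absorbed into $f$ and $f_0$. In the original variables,
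$$L^{-1}(\chi S)=\frac r\omega f+\frac1{r\omega}L^{-1}f_0.\tag{4.2}$$
The two terms have norms $O(r^{7/3}\varepsilon/\omega)$ and, by (2.3), $O(r^2\varepsilon/\omega)$.

Let $a_0$ be a value of $a$. By Hölder continuity and a partition of unity, after decreasing $\kappa$ we may assume that one of two cases holds on a small box containing a fixed neighbourhood of $\operatorname{supp}\chi$. Either (A) holds throughout, or (B) holds throughout together with $|a_0V_\eta|\le|V_\tau|/2$.

*Case A.* Put $\Phi=\chi\phi^2/V_\eta$. Since $a_\eta=G''(V)V_\eta$, we can take
$$f=0,\qquad f_1=(a-a_0)\Phi,\qquad f_0=-(a-a_0)\Phi_\eta.$$

*Case B.* The change of variable $\eta\mapsto\eta+a_0\tau$ replaces $G(z)$ by $G(z)-a_0z$. So we may assume that $|a|\le\varepsilon$, that $|G(V)|\le C\varepsilon$, and that $\Theta:=V_\tau$ is bounded away from zero. The norm of $f$ must now be taken along the images of the vertical lines. Along these lines, the derivative of $V$ is bounded away from zero.

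The idea is that the second time derivative of $u$ solves an equation with the same singular factor as $w$, and is already controlled. Let
$$m=\partial_\tau\big(\tfrac12V_\eta+G(V)\big)=\tfrac12\Theta_\eta+a\Theta.$$
This function is bounded in every $L^p$, and
$$\mathcal Hm=\partial_\tau^2G(V),\qquad Lm=G''(V)\Theta^2.$$
Take $\chi_1$ supported in the small box and equal to $1$ near $\operatorname{supp}\chi$. Put
$$m_1=\partial_\tau^2\mathcal H^{-1}(\chi_1G(V)),\qquad m_0=m-m_1.$$
Since $\partial_\tau(\chi_1G(V))=O(\varepsilon)$, we have $\|m_1\|_p\le C_p\varepsilon$. Near $\operatorname{supp}\chi$, the function $m_0$ solves the heat equation and so has bounded derivatives. There $Lm_1=G''(V)\Theta^2+a\partial_\eta m_0$.

By (E2) and (E1), $\Psi=\chi(\phi/\Theta)^2$ is bounded in $W^{2,1}_p$. Multiplying the last equation by $\Psi$ gives the identity in (4.1), with
$$f=\Psi m_1,\qquad f_1=\Psi_\eta m_1,\qquad f_0=-m_1\big(\Psi_\tau+\tfrac12\Psi_{\eta\eta}-a\Psi_\eta\big)-a\Psi\,\partial_\eta m_0.\tag{4.3}$$
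The bounds for $f_0$ and $f_1$ follow.

It remains to bound $m_1$ along lines. Extend $G$ by constants outside the range of $V$, so that $\|G'\|_\infty+\|G'\|_2\le C\varepsilon$. We claim that, for a fixed kernel $k$,
$$|m_1|\le C\varepsilon+C(\mathcal T_kG')(V)\quad\text{on }\operatorname{supp}\chi.\tag{4.4}$$
The bound for $f$ then follows from (E4), by using $V$ as the variable on each line.

Move the point under consideration to the origin. Write the heat kernel as a smooth function plus $\int_0^{s_0}E_s\,ds/s$, where $s_0$ is small and
$$E_s(\tau,\eta)=s^{-1}E(\tau/s^2,\eta/s),\qquad E\in C_c^\infty((-1,1)^2).$$
Then
$$m_1(0)=O(\varepsilon)+\int_0^{s_0}I_s\,\frac{ds}s,\qquad I_s=\big(\partial_\tau^2E_s*G(V)\big)(0),\qquad\|\partial_\tau^2E_s\|_1=Cs^{-2}.$$
Put $\Gamma=V_\eta(0)$ and $\Theta_0=\Theta(0)$. On $Q_s$,
$$V(\tau,\eta)=V(0,\eta)+\Theta_0\tau+O(s^{5/2}),\qquad V_{\eta\eta}=2\Theta-2aV_\eta=2\Theta_0+O(s^{1/2}+|\Gamma|).$$

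If $s<|\Gamma|$, put $\ell=\Theta_0/\Gamma$. Then $|\ell\tau|\le Cs$ and
$$V(\tau,\eta)=V(0,\eta+\ell\tau)+O(s^{5/2}+s^3/|\Gamma|).$$
The function $G(V(0,\cdot))$ has Lipschitz constant $C\varepsilon|\Gamma|$ on $|\eta|\le Cs$. On functions of $\eta+\ell\tau$ we have $\partial_\tau^2=\ell^2\partial_\eta^2$. Since $\|\partial_\eta E_s\|_1=Cs$, we obtain $|I_s|\le C\varepsilon(s^{1/2}+s/|\Gamma|)$.

If $s\ge|\Gamma|$, then $V=V(0)+\Theta_0(\tau+\eta^2)+O(s^{5/2}+|\Gamma|s)$. Moving one derivative onto $G$ gives
$$I_s=\Theta_0\int k(\sigma)G'\big(V(0)+\Theta_0s^2\sigma\big)d\sigma+O\big(\varepsilon(s^{1/2}+|\Gamma|/s)\big),$$
where $k(\sigma)=\int E_\tau(\eta^2-\sigma,-\eta)\,d\eta$ has integral zero. Integrating both estimates against $ds/s$ proves (4.4). ∎

Fix a smooth $\chi_\infty(y)$ that vanishes for $|y|\le R-1$ and equals $1$ for $|y|\ge R$. By property 1 of Lemma 3.1, the argument of Case A applies to $\chi_\infty S$ on unit boxes, with polynomially growing constants. By (2.3) the contributions are summable, so
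$$\|L^{-1}(\chi_\infty S)\|_*\le C.\tag{4.5}$$

For $n=2$ we shall also need the leading term in Lemma 4.1.

**Lemma 4.2.** *Suppose $\omega(P,r)\asymp r^3$. Let $q=v(P)+c_*h_3(\cdot-P)$ with $|c_*|\asymp1$, and assume $|v-q|\le\delta r^3$ on $Q_{2r}(P)$. Let $\chi$ be a cutoff in $Q_r(P)$ on whose support the rescaled $q$ is $2\kappa$-regular. If $\delta$ is small enough, then*
$$\Big\|L^{-1}(\chi S)-\mathsf p_P\,\phi(P)^2\iint\chi g''(q)\Big\|_*\le C_\kappa(\delta+r)^\gamma.$$

*Proof.* Repeat the previous proof with $a_0=0$ and $\varepsilon=\Lambda r$. Rescale $q$ in the same way as $v$, and call a quantity *small* if it is $O((\delta+r)^\gamma)$. By (4.2) and (2.4), it suffices to show that
$$\iint f_0\simeq\phi(P)^2\iint\chi G''(q),$$
where $\simeq$ denotes equality up to $\varepsilon$ times a small quantity.

We have $\mathcal H(V-q)=O(r)$. The initial value of $V-q$, if present, is bounded in $C^3$ and hence small in $C^2$. By (E1), $V-q$ is small in $W^{2,1}_p$. By rescaling, $\phi-\phi(P)$ is uniformly small and $\phi_\eta$ is small in $L^p$.

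In Case A, let $\Phi^0=\chi\phi(P)^2/q_\eta$. Then
$$\iint f_0\simeq-\iint aV_\eta\frac{\Phi^0_\eta}{q_\eta}=\iint G(V)\,\partial_\eta\frac{\Phi^0_\eta}{q_\eta}\simeq\iint G(q)\,\partial_\eta\frac{\Phi^0_\eta}{q_\eta}=\iint\Phi^0q_\eta G''(q).$$

In Case B, apply (E1) to $\frac12(V-q)_\eta+G(V)$. This shows that $\Theta-q_\tau$ is uniformly small and that its $\eta$-derivative is small in $L^p$. By (E2), $\phi/\Theta$ and $\phi(P)/q_\tau$ solve equations whose drifts differ by a small amount in $L^p$. So, by (E1), $\Psi-\Psi^0$ is small in $W^{2,1}_p$, where $\Psi^0=\chi\phi(P)^2/q_\tau^2$.

Moreover, $m_0-\frac12q_{\tau\eta}$ is small in $L^2$ and $q_{\tau\eta}$ is constant. Hence $\partial_\eta m_0$ is small on $\operatorname{supp}\chi$. By (4.3) and $q_{\tau\tau}=0$,
$$\iint f_0\simeq\iint\Psi^0\mathcal Hm_1=\iint\Psi^0_{\tau\tau}G(V)\simeq\iint\Psi^0_{\tau\tau}G(q)=\iint\Psi^0q_\tau^2G''(q).\qquad∎$$

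## 5 Semimartingale theorem

We first remove the regularity assumption from Lemma 4.1.

**Lemma 5.1.** *For each $\sigma>0$ there is $r_0>0$ with the following property. Let $\chi$ be a cutoff in a box of radius $r\le r_0$, supported in $|y|\le R$. Suppose that*
$$\frac{s^3}{\omega(P,s)}\operatorname*{osc}_{Q_{2s}(P)}a\le A_0\Big(\frac sr\Big)^\sigma\qquad\text{for }P\in D\cap\operatorname{supp}\chi,\quad s\le2r.$$
*Then $\|L^{-1}(\chi S)\|_*\le C_\sigma A_0$.*

*Proof.* Let $q=\sum_{k=1}^Ne_kh_k$ with $\sum|e_k|=1$. As a polynomial in $\eta$, $q_\eta$ has a nonzero constant leading coefficient. After rescaling, it tends to a multiple of a Hermite polynomial as $\tau\to-\infty$. Hermite polynomials have simple roots, so the discriminant of $q_\eta$ is a nonzero polynomial in $\tau$, unless $q_\eta$ is constant. Since $q_\tau=\frac12q_{\eta\eta}$, there are at most $M_N$ points at which either $q_\eta=q_\tau=0$, or $q_\eta=0$ and $\tau=\tau_0$.

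These polynomials form a compact set, and we may take $\tau_0\in[-2,0]$. Hence for each $\delta>0$ there is $\kappa>0$ such that every such $q$ is $2\kappa$-regular on $\overline Q_1$ outside $M_N$ boxes of radius $\delta/4$. By (3.1) and (S), $V$ is $\kappa$-regular outside the corresponding boxes at all sufficiently small scales.

A cutoff in $Q_s(P)$ therefore splits into two parts. The first is $C_\delta$ times a cutoff to which Lemma 4.1 applies. The second is a sum of at most $M_N$ terms, each $C$ times a cutoff in a box of radius $\delta s$, with $C$ independent of $\delta$. We discard terms vanishing for $t\le T$, and centre the other boxes in $D\cap\operatorname{supp}\chi$. The first box can be centred there too, by doubling its radius.

After $j$ steps, estimating the remaining terms by (2.3), we have
$$\|L^{-1}(\chi S)\|_*\le C_\delta A_0\sum_{i<j}(CM_N\delta^\sigma)^i+C\|g''\|_\infty(CM_N\delta^3)^j.$$
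Choose $\delta$ so that both ratios are less than $1$, and let $j\to\infty$. ∎

Fix a smooth $\theta$ supported in $(-1,1)^2$ and equal to $1$ for $|\tau|\le\frac14$, $|\eta|\le\frac12$. Let $\theta_r$ be its parabolic rescaling about a given centre. Then $\vartheta_r:=r\partial_r\theta_r$ is the rescaling of a fixed function $\vartheta$ supported away from the origin.

**Proposition 5.2.** *Assume (1.2). Then $\int_J\|w(\cdot\,;x)\|_*^2\,dx\le C$. The constant depends on $g$ only through $\Lambda$ and, if $n\ge3$, the $(\beta-1)$-Hölder seminorm of $g'$.*

*Proof.* For $t\le T$, split $1-\chi_\infty$ into finitely many multiples of cutoffs $\chi$ in boxes of a small fixed radius $r_1/4$. By (4.5), it suffices to estimate their contributions.

We have $\omega(P,s)\ge cs^N$. If $N\le2$, Lemma 5.1 applies with $\sigma=1$. If $n\ge3$, then $\operatorname{osc}a\le C\omega^{\beta-1}$, so it applies with $\sigma=3-(n+1)(2-\beta)>0$. In both cases $\|w\|_*\le C$ on $J$.

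There remains the case $N=3$, where only $\Lambda$ may be used. Every scale can now contribute a term of order one, and we need cancellation.

*Step 1: reduction to a singular integral.* Fix $\chi$ and $x$. Let $P_*=(t_*,y_*)$ minimise $|c_1|^{1/2}+|c_2|$ on $D\cap\operatorname{supp}\chi$, and let $d$ be the minimum. Write $v_*,\phi_*,c_*$ for the values of $v,\phi,c_3$ at $P_*$, and put $q=v_*+c_*h_3(\cdot-P_*)$. For $d\le r\le1$ we have $\omega(P_*,r)\asymp r^3$, and (3.1) gives
$$|c_k-\partial_y^kq|\le C(r^{1/2}+d/r)\,r^{3-k}\quad\text{on }Q_{2r}(P_*),\qquad k=0,1,2.\tag{5.1}$$

If $|c_1(P)|^{1/2}+|c_2(P)|\ge cr$, then $\omega(P,s)\ge c'rs^2$ for $s\le2r$. So, by Lemma 5.1, a cutoff of radius $r\le r_1$ contributes $O(1)$ whenever this inequality holds on its support in $D$.

Let $r_*=\min(Md,r_1)$, with $M$ a large constant. With centre $P_*$, write
$$\chi=\chi\theta_{r_*}+\int_{r_*}^{r_1}\chi\vartheta_r\,\frac{dr}r.$$
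The first term is absent if $d=0$. Otherwise it contributes $O(1)$, by the minimality of $d$. The range $\sqrt{t_*}/2<r<4\sqrt{t_*}$ also contributes $O(1)$, because (5.1) gives $|c_1|^{1/2}+|c_2|\ge cr$ on $\operatorname{supp}\vartheta_r$.

Lemma 4.2 applies to all other $r$. Indeed,
$$\partial_\eta h_3=\tfrac12(\eta^2+\tau),\qquad\partial_\tau h_3=\tfrac12\eta,$$
and these vanish together only at the origin. If $r\le\sqrt{t_*}/2$, the support stays away from the initial time. If $r\ge4\sqrt{t_*}$, then $\eta^2+\tau\ge3/16$ on the support. The errors are $O((r^{1/2}+d/r)^\gamma)$, and their integral against $dr/r$ is bounded.

In $\iint_{t>0}\chi\vartheta_rg''(q)$, replace $\chi$ by $\chi(P_*)$. For $r\ge4\sqrt{t_*}$, also replace $\{t>0\}$ by $\{t>t_*\}$. One integration by parts bounds the resulting errors by $Cr$ and $Ct_*/r^2$. These again have bounded integrals.

The image under $h_3$ of $\vartheta\,d\tau d\eta$, or of its restriction to $\tau>0$, has a density $\mu\in C_c^\infty$. So the remaining integral is $\chi(P_*)$ times
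$$r^3\int\mu(\sigma)g''(v_*+c_*r^3\sigma)\,d\sigma=-\frac1{c_*}\int\mu'(\sigma)g'(v_*+c_*r^3\sigma)\,d\sigma.$$
Replacing $v_*$ by any $z$ with $|z-v_*|\le d^3$ changes this by $O(d^3/r^3)$.

Let $\mathcal M$ be the sum of $\mathcal T_{\mu'}(g'1_{[-C,C]})$ over the two densities. It is lower semicontinuous and independent of $x$, and $\|\mathcal M\|_p\le C_p$. We have proved
$$\|L^{-1}(\chi S)\|_*\le C+C\phi_*^2\,\Xi(x),\qquad\Xi(x):=\min_{|z-v_*|\le d^3}\mathcal M(z).\tag{5.2}$$

*Step 2: integration in $x$.* Let $I=\int_J\|w\|_*^2dx$, which is finite because $g$ is smooth. We use outer measures and upper integrals, so $P_*$ need not be measurable in $x$.

Interpolating between the $L^1(D)$ norm of $u_x(\cdot;x')-u_x(\cdot;x)$ and the Hölder bound for its $y$-derivative gives
$$\sup_D|\phi(\cdot;x')-\phi(\cdot;x)|\le C\Big|\int_x^{x'}\|w\|_*\Big|^\gamma.$$
For dyadic $\lambda\le C$, let $J_\lambda=\{x\in J:\lambda\le|\phi_*|<2\lambda\}$. Cut $J$ into intervals on which $\phi$ varies by at most $\lambda/2$ in this supremum norm. Cut $D$ into pieces of diameter at most $(\epsilon\lambda)^2$, with $\epsilon$ a small constant. According to the locations of $x$ and $P_*$, this divides $J_\lambda$ into at most $C(1+I)\lambda^{-C}$ classes.

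Let $x,x'$ lie in one class, and mark by primes the objects attached to $x'$. Put $\bar d=\max(d,d')$. We claim that
$$\lambda|x-x'|\le C\big(|v_*-v_*'|+\bar d^{\,3}\big).\tag{5.3}$$
Let $\Delta=v(\cdot;x')-v(\cdot;x)=\int_x^{x'}\phi$, and let $\ell$ be the distance from $P_*$ to $P_*'$. By (3.1),
$$\tfrac12\lambda|x-x'|\le|\Delta(P_*)|\le|v_*-v_*'|+C(\ell+\bar d)^3.\tag{5.4}$$
This proves the claim if $\ell\le M\bar d$.

Suppose $\ell>M\bar d$. After rescaling by $\ell$, the gradient of $q$ vanishes at $P_*$, while that of $q'$ is bounded below there. Hence $q'-q$ has oscillation at least $c\ell^3$ on $Q_\ell(P_*)$. By (5.1), the same holds for $\Delta$. The Hölder bound for $\phi$ now gives
$$\ell^3\le C\ell^{1/2}|x-x'|\le C\epsilon\lambda|x-x'|.$$
For small $\epsilon$ this term is absorbed in (5.4), and (5.3) follows.

If $\Xi(x)>s$, then $[v_*-d^3,v_*+d^3]$ lies in a component $O$ of the open set $\{\mathcal M>s\}$. By (5.3), the points of one class attached to $O$ form a set of diameter at most $C|O|/\lambda$. Summing over components and classes,
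$$|\{x\in J_\lambda:\Xi(x)>s\}|\le C_p(1+I)\lambda^{-C}s^{-p},$$
where the exponent of $\lambda$ does not depend on $p$. For $p>2$ it follows that
$$\int_{J_\lambda}\Xi^2\le C_p\big((1+I)\lambda^{-C}\big)^{2/p}.$$
Multiply by $\lambda^4$, take $p$ large, and sum over $\lambda$ and over the cutoffs $\chi$. By (5.2), $I\le C+C(1+I)^{2/p}$. Hence $I\le C$. ∎

**Theorem 5.3.** *Let $F\in\mathcal P_n$ and $g\in\mathcal G^\beta$. If (1.2) holds, then $Y$ is a semimartingale on $[0,T]$.*

*Proof.* The density of $B(t)$ at $x$, as a function of $t$, has $L^3(0,T)$ norm at most $C|x|^{-1/3}$. Apply Proposition 5.2 to mollifications $g_j$ of $g$. Uniformly in $j$,
$$\mathbb E\int_0^T|w(T-t,B(t);B(t))|\,1_J(B(t))\,dt\le C\int_J\|w\|_*|x|^{-1/3}dx\le C.$$
Any compact interval is covered by finitely many such $J$. Stop the processes when $B$ leaves this interval. By (2.2), the stopped processes $Y^{g_j}$ have uniformly bounded mean variation. By (2.1) they converge uniformly to the stopped $Y$, which is therefore a continuous quasimartingale. Localisation completes the proof. ∎

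## 6 Sharpness of the exponent

**Theorem 6.1.** *Let $n\ge3$, $N=n+1$, $\beta=2-3/N$ and*
$$F(x,y)=xy+\frac{y^{N+1}}{(N+1)!}\in\mathcal P_n.$$
*Let $\mathcal B$ be the closure of $C_c^\infty((1,4))$ in $C^{1,\beta-1}$. In a sufficiently small ball about $0$ in $\mathcal B$, the drivers for which $Y$ is a semimartingale form a meagre set. In particular, (1.2) is necessary.*

*Proof.* Let $\epsilon_0\le1$ be the radius of the ball. For a constant $p_0>0$ chosen below, let $\mathcal E_j$ be the set of $g$ in the ball such that
$$\mathbb P\Big(\Big|\int_0^TH\,dY^g\Big|>j\Big)\le p_0\quad\text{for all elementary predictable }H\text{ with }|H|\le1.$$
These sets are closed, by (2.1). Their union contains every $g$ for which $Y^g$ is a semimartingale. It suffices to show that no $g_0\in C_c^\infty((1,4))$ in the open ball is interior to $\mathcal E_j$.

Lemma 3.1 holds with $J=[2,3]$, since $F_{yy}$ does not depend on $x$. Here $w=L^{-1}S$, $\phi(0,\cdot)=1$ and $\omega(0,r)=r^N$. From $L(v-x-h_N)=ah_{N-1}$ and (E3) we get, for bounded $r$,
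$$|v-x-h_N|\le C\epsilon_0r^{N+1}\quad\text{on }Q_{2r}(0).\tag{6.1}$$
Heat polynomials of even degree are positive for $t>0$, and $h_{N-1}(0,y)\ne0$ for $y\ne0$. So $h_N$ is regular, for some $\kappa$, on each compact subset of $\{t\ge0\}\setminus\{0\}$. For small $\epsilon_0$, (S) and Lemma 4.1 therefore apply to $\vartheta_r$, centred at $0$, for all $r\le1$. Together with (4.5), they also give $\|L^{-1}((1-\theta_1)S)\|_*\le C$.

Take $\chi_0\in C_c^\infty((1,4))$ equal to $1$ near $J$, and put
$$g(z)=g_0(z)+\lambda^{-\beta}\chi_0(z)W(\lambda z),\qquad W(z)=\epsilon\sum_{k=1}^m2^{-k\beta}\cos(2^kz).$$
Since $1<\beta<2$, we have $\|g-g_0\|_{\mathcal B}\le C\epsilon$ uniformly in $m$ and $\lambda\ge1$. Fix $\epsilon>0$ arbitrarily small, and let $s=\lambda^{-1/N}$.

*The outer region.* We have $\operatorname{osc}_{Q_{2r}(0)}a\le C_{g_0}r^N+Cs^{N-3}$. By Lemma 4.1, for $1\le M\le1/s$,
$$\|L^{-1}((1-\theta_{Ms})S)\|_*\le C+\int_{Ms}^1\big(C_{g_0}r^3+C(s/r)^{N-3}\big)\frac{dr}r\le C_0.$$
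The constant $C_0$ does not depend on $m$, $M$ or $\lambda$.

*The inner region.* Note that $\lambda^{2-\beta}=s^{-3}$. For fixed $m$ and $M$, (6.1) gives
$$s^3S(s^2\tau,s\eta)-W''(\lambda x+h_N(\tau,\eta))\to0\qquad(\lambda\to\infty),$$
uniformly for $x\in J$ and bounded $(\tau,\eta)$. By (2.4),
$$\Big\|L^{-1}(\theta_{Ms}S)-\mathsf p_0\iint_{\tau>0}\theta_MW''(\lambda x+h_N)\Big\|_*\to0.$$

For $\xi>0$ we have
$$\lim_{M\to\infty}\iint_{\tau>0}\theta_Me^{i\xi h_N}=\mathsf c\,\xi^{-3/N},\qquad\mathsf c\ne0.$$
To see this, use parabolic polar coordinates. On a ray where $h_N=r^Nh$ with $h\ne0$, the radial integral is $O(|\xi h|^{-3/N})$, uniformly in $M$. It tends to a fixed positive multiple of $|\xi h|^{-3/N}e^{\pm3\pi i/(2N)}$, which has positive real part. The zeros of $h_N$ on the unit half circle are simple and $3/N<1$, so dominated convergence applies.

Given $m$, choose first $M$ and then $\lambda$ large. We obtain
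$$\|w+\epsilon\,\mathsf p_0\,\Sigma_m(\lambda x)\|_*\le C_0+1\quad(x\in J),\qquad\Sigma_m(z)=\sum_{k=1}^m\operatorname{Re}\big(\mathsf c\,e^{i2^kz}\big).\tag{6.2}$$

*Conclusion.* The $L^1$ and $L^2$ norms of the lacunary sum $\Sigma_m$ over a period are both of order $\sqrt m$ [18, Ch. V]. Hence
$$A=\int_{T/4}^{T/2}|\Sigma_m(\lambda B(t))|\,1_J(B(t))\,dt$$
satisfies $\mathbb EA\ge c\sqrt m$ and $\mathbb EA^2\le Cm$. By the Paley–Zygmund inequality, $\mathbb P(A\ge c\sqrt m/2)\ge3p_0$ for some $p_0>0$ depending only on $T$ and $N$.

Take $H(t)=\operatorname{sign}w(T-t,B(t);B(t))\,1_J(B(t))\,1_{(T/4,T/2]}(t)$. By (2.2), (6.2) and the Gaussian lower bound for $\mathsf p_0$,
$$\int_0^TH\,dY^g\ge c\epsilon A-A',$$
with $\mathbb E|A'|$ bounded independently of $m$. For large $m$, this integral exceeds $j$ with probability at least $2p_0$. Since $Y^g$ is an Itô process, we can approximate $H$ by elementary integrands. Thus $g\notin\mathcal E_j$. ∎

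## 7 Semimartingale issues with jumps

Let $\tilde N$ be a compensated Poisson random measure independent of $B$, with Lévy measure $\nu\ne0$. Fix a compact set $U\subset\mathbb R_0=\mathbb R\setminus\{0\}$ with $\nu_2:=\int_U\zeta^2\nu(d\zeta)>0$, and put
$$X(t)=B(t)+\int_0^t\!\int_U\zeta\,\tilde N(ds,d\zeta).$$
The risk process now solves
$$\begin{aligned}Y(t)={}&F(X(t),X(T))+\int_t^Tg(Z(t,s),K(t,s,\cdot))\,ds\\&-\int_t^TZ(t,s)\,dB(s)-\int_t^T\!\!\int_{\mathbb R_0}K(t,s,\zeta)\,\tilde N(ds,d\zeta).\end{aligned}$$
Let $F(x,y)=\alpha(x)y^2$, where $\alpha$ is smooth, positive, constant outside a compact set, and equal to $x$ on $[1,4]$. Then $F\in\mathcal P_0$. Without jumps, its risk process is therefore a semimartingale for every Lipschitz driver.

**Theorem 7.1.** *There is $G\in\bigcap_{\beta<2}\mathcal G^\beta$, with $G(0)=0$ and $|G'|\le\nu_2/2$, such that $Y$ is not a semimartingale for the driver*
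$$g(z,k)=G\Big(\frac1{\nu_2}\int_U(k(\zeta)-\zeta z)\,\nu(d\zeta)\Big).$$

The bound on $G'$ keeps the slope of $g$ in the jump variable between $-\frac12$ and $\frac12$. So the usual jump condition for comparison holds, and the risk measure is monotone.

*Proof.* Itô's formula for $X^2$ shows that the solution is
$$Z(t,s)=2\alpha(X(t))X(s-),\qquad K(t,s,\zeta)=\alpha(X(t))\big(2X(s-)\zeta+\zeta^2\big)1_U(\zeta),$$
$$Y(t)=\alpha(X(t))\big(X(t)^2+(1+\nu_2)(T-t)\big)+(T-t)\,G(\alpha(X(t))).$$
Both $Z$ and $K$ move with $s$, but on $U$ the combination $K-\zeta Z$ does not.

We repeat the category argument of Theorem 6.1. The space is the closure of $C_c^\infty((1,4))$ in the Fréchet space $\bigcap_{1<\beta<2}C^{1,\beta-1}$, and we work in its open subset $\|G'\|_\infty<\nu_2/2$. The sets $\mathcal E_j$ are closed, by the formula for $Y$.

For smooth $G_0$, the functions
$$G(z)=G_0(z)+\lambda^{-2}(\log\lambda)\,\chi_0(z)\cos\lambda z$$
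converge to $G_0$ as $\lambda\to\infty$. Take $H(t)=-\operatorname{sign}\cos(\lambda X(t-))\,1_{[2,3]}(X(t-))\,1_{(T/4,T/2]}(t)$. Itô's formula gives
$$\int_0^TH\,dY\ge\frac T4\log\lambda\int_{T/4}^{T/2}|\cos\lambda X(t)|\,1_{[2,3]}(X(t))\,dt-A',$$
with $\mathbb E|A'|$ bounded in $\lambda$. The last integral is bounded. Its mean is bounded below, because $X(t)$ has a density bounded below on $[2,3]$. So it exceeds a fixed positive constant with probability at least $3p_0$, for some $p_0>0$ independent of $G_0$ and of large $\lambda$.

Each $\mathcal E_j$ is therefore nowhere dense, and Baire's theorem provides $G$. ∎

## References

1. N. Agram, *Dynamic risk measure for BSVIE with jumps and semimartingale issues*, arXiv:1803.01238.
2. B. Andrews, J. Clutterbuck, *Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable*, arXiv:1306.1278.
3. S. Angenent, *The zero set of a solution of a parabolic equation*, J. Reine Angew. Math. 390 (1988).
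4. D. G. Aronson, *Non-negative solutions of linear parabolic equations*, Ann. Scuola Norm. Sup. Pisa 22 (1968).
5. J.-F. Chassagneux, S. Crépey, G. Loeper, J. Ruelland, *Differentiability and convexity of the solution maps for fully non-linear parabolic HJB equations*, arXiv:2610.35476.
6. J. Cheeger, A. Naber, D. Valtorta, *Critical sets of elliptic equations*, Comm. Pure Appl. Math. 68 (2015).
7. X.-Y. Chen, *A strong unique continuation theorem for parabolic equations*, Math. Ann. 311 (1998).
8. E. Çinlar, J. Jacod, P. Protter, M. J. Sharpe, *Semimartingales and Markov processes*, Z. Wahrsch. Verw. Gebiete 54 (1980).
9. M. M. Crum, *Associated Sturm–Liouville systems*, Quart. J. Math. 6 (1955).
10. H. Föllmer, P. Protter, A. N. Shiryaev, *Quadratic covariation and an extension of Itô's formula*, Bernoulli 1 (1995).
11. C. Hernández, D. Possamaï, *A unified approach to well-posedness of type-I backward stochastic Volterra integral equations*, arXiv:2007.12258.
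12. O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, AMS, 1968.
13. Q. Lei, C. S. Pun, *A Malliavin calculus approach to backward stochastic Volterra integral equations*, arXiv:2412.19236.
14. B. Malgrange, *Ideals of Differentiable Functions*, Oxford University Press, 1966.
15. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
16. T. Wang, J. Yong, *Backward stochastic Volterra integral equations: representation of adapted solutions*, arXiv:1802.03659.
17. J. Yong, *Continuous-time dynamic risk measures by backward stochastic Volterra integral equations*, Appl. Anal. 86 (2007).
18. A. Zygmund, *Trigonometric Series*, Vol. I, Cambridge University Press, 1959.
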